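\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}

\begin{document}

\title{The cost of counting modes reliably with circular kernel and linear density estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A circular density estimator is called mode-consistent if, with probability tending to one, it has the correct number of modes at every continuous non-uniform density with finitely many modes. Among mode-consistent linear estimators, the minimax mean integrated squared error over a Sobolev ball of order two is shown to be of exact order $(\log n)^{-4}$. If either linearity or mode-consistency is dropped, the usual order $n^{-4/5}$ is attainable. For non-random smoothing parameters that shrink the kernel to a point, the mode-consistent kernel estimators are characterized. Under regularity conditions, a symmetric wrapped kernel must come from a log-concave density, and the amount of smoothing has a sharp threshold. The von Mises kernel is mode-consistent if and only if its concentration satisfies $\limsup\kappa_n/\log n\le 1/4$. The wrapped Cauchy and Epanechnikov kernels never are. Data-based choices do not remove the obstacle: there is an infinitely differentiable unimodal density for which no symmetric unimodal kernel, however selected, gives an estimate that is both unimodal and polynomially accurate. A mode-consistent modification of the plug-in rule is also given.
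\end{abstract}

\section{Introduction}

Circular data arise when directions, or times within a cycle, are recorded. One of the first questions about such a sample is how many preferred directions it has. The usual answer is to draw a kernel density estimate \citep{Hall1987} and count its peaks. The count depends on the kernel and on the smoothing parameter.

Both are normally chosen through the mean integrated squared error (MISE), as in \cite{Taylor2008} and \cite{Oliveira2012}. \cite{AA2022} developed circular versions of the plug-in rules of \cite{SJ1991}, for the density and its derivatives. In terms of the asymptotic MISE, he found that the von Mises and wrapped normal kernels are equivalent and that the wrapped Epanechnikov kernel is optimal. In his application, the peak time of car accidents is read from the sign changes of the estimated derivative. This raises a question that the MISE does not settle. Which kernels and smoothing parameters give the correct sign changes whatever the density is, and how accurate can the resulting estimator be?

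The available theory imposes conditions on the stationary points of the density. When they are non-degenerate, \cite{MMF1992} and \cite{Mammen1995} showed that spurious modes appear at kernel widths of order $n^{-1/5}$. This is then also the order of the critical bandwidth of \cite{Silverman1981}. \cite{ChengHall1999} considered shoulder points, \cite{HMZ2004} compactly supported kernels, and \cite{GRS2024} the modes produced by a normal sample on the whole line. On the circle, \cite{Huckemann2016} singled out the wrapped normal kernel because further smoothing with it never adds modes. Without such conditions, the number of modes can be estimated by non-linear methods \citep{Donoho1988,DaviesKovac2004}. We are not aware of an earlier answer to the question above for kernel estimators, or for any other linear estimators.

The goal of this paper is to answer it for all continuous densities with finitely many modes. The main result concerns every linear estimator, including kernels of any order, trigonometric and wavelet series, and histograms. If such an estimator is asymptotically unimodal at every continuous unimodal density, its maximal MISE over a Sobolev ball of order two is at least of order $(\log n)^{-4}$. The wrapped logistic kernel attains this order and counts modes consistently, while a non-linear estimator counts them with a MISE of order $n^{-4/5}$. Linear estimators are known to lose a power of $n$ over spatially inhomogeneous classes \citep{DJKP1996}. Here, on a class where they are otherwise optimal, a qualitative requirement leaves them with only a logarithmic rate. The same requirement also changes the ranking of the standard circular kernels.

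Section~\ref{sec:def} contains the definitions. The bound for linear estimators is stated in Section~\ref{sec:linear}. Section~\ref{sec:kernel} characterizes the kernels and smoothing parameters that count modes consistently. Section~\ref{sec:data} studies what data-based choices can and cannot achieve, and Section~\ref{sec:concl} concludes. All proofs are in Appendices~\ref{app:aux}--\ref{app:stair}.

\section{Circular kernel estimation and the number of modes}\label{sec:def}

Let $\Theta_1,\ldots,\Theta_n\in[-\pi,\pi)$ be independent angles with law $P$ and density $f$, and let $P_n$ be their empirical measure. The Kuiper distance $D_n=\sup_A|P_n(A)-P(A)|$, where $A$ runs over all arcs, is $O_P(n^{-1/2})$. A \emph{kernel} is a continuous even function $K$ on the circle with integral one. We write
\begin{equation*}
\hat f_K(\theta)=\frac1n\sum_{i=1}^nK(\theta-\Theta_i),\qquad h(K)=\int_{-\pi}^{\pi}\theta^2|K(\theta)|\,d\theta .
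\end{equation*}
For $K\ge0$, $h(K)$ is the bandwidth used by \cite{AA2022}. A kernel is \emph{unimodal} if it is non-negative and non-increasing on $[0,\pi]$.

Two families will be used. The von Mises kernel with concentration $\kappa$ is proportional to $\exp(\kappa\cos\theta)$, and we index it by $\sigma=\kappa^{-1/2}$. The wrapped kernel generated by a function $L$ on the real line is
\begin{equation*}
K_\sigma(\theta)=\frac1\sigma\sum_{l=-\infty}^{\infty}L\left(\frac{\theta+2\pi l}{\sigma}\right).
\end{equation*}
In both cases the estimator is denoted by $\hat f_\sigma$. More generally, an estimator is \emph{linear} if
\begin{equation}\label{linear}
\hat f_n(\theta)=\frac1n\sum_{i=1}^nG_n(\theta,\Theta_i),
\end{equation}
where $G_n$ is a non-random square-integrable function, right-continuous in $\theta$. Neither positivity nor rotational equivariance is required.

A function $g$ has an \emph{ascent} in an arc if $g(x)<g(y)$ for some points $x<y$ of that arc. A \emph{descent} is defined by the opposite inequality. The \emph{number of modes} $M(g)$ is the supremum of those $N$ for which $2N$ non-overlapping arcs, in cyclic order, contain alternately an ascent and a descent. Thus constants have no modes, and a flat peak counts once. For $g\in C^1$, $2M(g)$ is the number of sign changes of $g'$. We call $g$ \emph{unimodal} if $M(g)=1$. Our only assumption on the density is the following.

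\begin{enumerate}
\item[(A1)] The density $f$ is continuous and $1\le M(f)<\infty$.
\end{enumerate}

A sequence of estimators is \emph{mode-consistent} if $\Pb_f\{M(\hat f_n)=M(f)\}\to1$ for every $f$ satisfying (A1). No uniformity in $f$ is required.

\section{Asymptotic results for linear estimators}\label{sec:linear}

Let $\mathcal F$ be the set of circular densities with $f'$ absolutely continuous and $\int(f'')^2\le1$. The maximal MISE of an estimator is
\begin{equation*}
R_n=\sup_{f\in\mathcal F}\E_f\|\hat f_n-f\|_2^2 .
\end{equation*}
Ordinary kernel estimators attain $R_n=O(n^{-4/5})$. Parts (a) and (b) of the next result are proved in Appendix~\ref{app:linear}, and part (c) in Appendix~\ref{app:kernel}.

\begin{theorem}\label{th:linear}
\begin{enumerate}
\item[(a)] Let $\hat f_n$ be linear. Suppose that $\Pb_f\{M(\hat f_n)\le1\}\to1$ for every continuous unimodal density $f$, as is the case if $\hat f_n$ is mode-consistent. Then
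\begin{equation*}
\liminf_{n\to\infty}\,(\log n)^4R_n>0 .
\end{equation*}
\item[(b)] If $\hat f_n$ is linear and the same convergence is assumed only for infinitely differentiable unimodal densities, there is $q<\infty$ such that $R_n\ge(\log n)^{-q}$ for all large $n$.
\item[(c)] There is a mode-consistent linear estimator with $R_n=O((\log n)^{-4})$. There is also a mode-consistent non-linear estimator with $R_n=O(n^{-4/5})$.
\end{enumerate}
\end{theorem}

The lower bound comes from two opposite requirements. Where $f$ is flat, the slope of the estimate must be fixed by distant parts of the density, because otherwise noise creates modes. The influence of distant observations must therefore be at least a negative power of $n$. On the other hand, an estimator that resolves details of width $a$, and does not turn a staircase into two peaks, must lose a fixed fraction of that influence over each distance $a$. Together these force $a$ to be at least of order $1/\log n$.

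\begin{remark}\label{rem:pointwise}
For non-random unimodal kernels $K_n$, the bound in (a) holds for the MISE at each non-uniform square-integrable density. Indeed, by inequality~\eqref{fourier} below, $R_n\le h(K_n)^2/4+\|K_n\|_2^2/n$, while the MISE at $f$ is at least $c_fh(K_n)^2+(\|K_n\|_2^2-\|f\|_2^2)/n$ with $c_f>0$.
\end{remark}

\section{The kernel choice}\label{sec:kernel}

We now determine which kernel estimators are mode-consistent, under the following assumptions.

\begin{enumerate}
\item[(A2)] The function $L$ is continuous and even, $\int L=1$, and $L(u)=O(u^{-2})$ as $u\to\infty$.
\item[(A3)] The sequence $\sigma_n>0$ is non-random and tends to zero.
\end{enumerate}

Assumption (A2) allows negative values and Cauchy tails. For sufficiency we use an extra regularity condition.

\begin{enumerate}
\item[(E1)] The function $L$ has three continuous integrable derivatives, $L''(u)>0$ for large $u$, and $|L'(u)|\le C(1+|u|)^p|L(u)|$ for some constants $C$ and $p$.
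\end{enumerate}

\begin{theorem}\label{th:kernel}
Assume (A3).
\begin{enumerate}
\item[(a)] Let $L$ satisfy (A2). If the wrapped kernel estimator $\hat f_{\sigma_n}$ is mode-consistent, then
\begin{equation}\label{iff}
L\text{ is a log-concave density}\quad\text{and}\quad \sqrt n\,L(t/\sigma_n)\to\infty\ \text{ for every }t\in(0,\pi).
\end{equation}
Under (E1), Condition~\eqref{iff} is also sufficient.
\item[(b)] The von Mises kernel estimator is mode-consistent if and only if
\begin{equation*}
\limsup_{n\to\infty}\frac{\kappa_n}{\log n}\le\frac14 .
\end{equation*}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:kernel}. We apply the result to the standard kernels, always under (A3).

\subsection{von Mises and wrapped normal kernels}

For the standard normal density $L$, Condition~\eqref{iff} becomes $\liminf\sigma_n^2\log n\ge\pi^2$. Both kernels have $h(K_\sigma)\sim\sigma^2$. Their smallest admissible bandwidths are therefore asymptotic to
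\begin{equation*}
\frac{4}{\log n}\quad\text{(von Mises)}\qquad\text{and}\qquad\frac{\pi^2}{\log n}\quad\text{(wrapped normal)}.
\end{equation*}
The two kernels have the same asymptotic MISE but different thresholds, because the threshold is determined near the antipode. For both, the best maximal MISE compatible with mode-consistency is of order $(\log n)^{-2}$.

\subsection{Wrapped Cauchy, bounded-support and higher-order kernels}

The Cauchy density is not log-concave, and a higher-order kernel is not a density. A function $L$ with bounded support violates the second part of~\eqref{iff}. Hence none of the corresponding wrapped kernels is mode-consistent, however slowly $\sigma_n$ tends to zero. This includes the Epanechnikov and biweight kernels, which the asymptotic MISE suggests for the density and its first derivative \citep{AA2022}.

\subsection{Wrapped logistic kernel}

The logistic density $L(u)=e^{-u}/(1+e^{-u})^2$ is log-concave and satisfies (A2) and (E1). It gives a mode-consistent estimator if and only if $\liminf\sigma_n\log n\ge2\pi$. With $\sigma_n=2\pi/\log n$, its bandwidth is of order $(\log n)^{-2}$ and $R_n=O((\log n)^{-4})$. By Theorem~\ref{th:linear}, this order is optimal among all mode-consistent linear estimators.

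\section{Data-based smoothing parameters}\label{sec:data}

A data-based smoothing parameter makes the estimator non-linear, so Theorem~\ref{th:linear} no longer applies. We first find how much smoothing a given density needs.

\subsection{The critical smoothing parameter}

Let $\rho(f)$ be half the length of the longest arc on which $f$ equals a positive constant. Under (A1), $0\le\rho(f)<\pi$. Put $k_\sigma=K_\sigma$ for the von Mises kernel, and $k_\sigma(\theta)=L(\theta/\sigma)/\sigma$ for a wrapped kernel. The results of this subsection and the next are proved in Appendix~\ref{app:threshold}.

\begin{theorem}\label{th:threshold}
Assume (A1). Let $K_\sigma$ be the von Mises kernel, or the wrapped version of a log-concave density satisfying (A2) and (E1).
\begin{enumerate}
\item[(a)] If $\rho(f)<t<\pi$, there is $\sigma_0>0$ such that, almost surely, $M(\hat f_\sigma)=M(f)$ for all $n$ and all $\sigma\le\sigma_0$ with $k_\sigma(t)\ge D_n$.
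\item[(b)] If $0<t<\rho(f)$ and $\sigma_n\to0$, then
$\inf\{M(\hat f_\sigma):\sigma\le\sigma_n,\ k_\sigma(t)\le n^{-1/2}\}\to\infty$ in probability.
\end{enumerate}
\end{theorem}

Following \cite{Silverman1981}, define $\sigma_{\rm crit}=\inf\{\sigma:M(\hat f_\sigma)\le M(f)\}$.

\begin{corollary}\label{cor:crit}
Under (A1), $\sigma_{\rm crit}^2\log n$ converges in probability to $2\{1-\cos\rho(f)\}$ for the von Mises kernel, and to $\rho(f)^2$ for the wrapped normal kernel.
\end{corollary}

By part (b), if $\rho(f)>0$, any selected von Mises concentration that grows faster than $\log n$ produces a diverging number of modes. A compactly supported peak on a uniform background is an example.

\subsection{A mode-consistent plug-in selector}

A plug-in rule can be protected against this failure. The next procedure combines the lower confidence bound of \cite{Donoho1988} with the idea of smoothing until a prescribed shape is reached \citep{Silverman1981,Cuevas1991}.

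\begin{algorithm}\label{alg}
Mode-consistent selector for the von Mises kernel.
\begin{enumerate}
\item[Step 1:] Compute any data-based concentration. Let $\tilde\kappa$ be the larger of that value and $\log n$.
\item[Step 2:] Let $\hat M$ be the smallest number of modes of a continuous density whose Kuiper distance from $P_n$ is at most $2\sqrt{(\log n)/n}$.
\item[Step 3:] Return the largest $\hat\kappa\in[0,\tilde\kappa]$ for which the kernel estimate has at most $\hat M$ modes.
\end{enumerate}
\end{algorithm}

\begin{corollary}\label{cor:alg}
Let $f$ be continuous with $M(f)<\infty$, possibly uniform, and let $\hat f$ be the estimate given by Algorithm~\ref{alg}. Then $\Pb\{M(\hat f)\le M(f)\}\ge1-2n^{-2}$ for every $n\ge2$, and $\Pb\{M(\hat f)=M(f)\}\to1$. If also $f\in C^2$, $f'$ and $f''$ have no common zero, and $\tilde\kappa=o_P(n^{1/3})$, then $\Pb(\hat\kappa=\tilde\kappa)\to1$.
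\end{corollary}

The last statement covers concentrations of order $n^{2/7}$, the order targeted by the plug-in rules of \cite{AA2022} for the first derivative.

\subsection{The limits of data-based selection}

At regular densities, Algorithm~\ref{alg} leaves such a rule unchanged. When $\rho(f)>0$, its bandwidth is logarithmic. One could hope to avoid this by also selecting the shape of the kernel, for instance by adding a wide component of small weight to a narrow one. The next result, proved in Appendix~\ref{app:stair}, shows that no such method works for all smooth densities, even if the true density is used in the selection.

\begin{theorem}\label{th:stair}
Let $\omega_n\to\infty$ arbitrarily slowly. There is a positive, infinitely differentiable, unimodal circular density $f$ with the following property. With probability tending to one, every unimodal kernel $K$ with $M(\hat f_K)\le1$ satisfies
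\begin{equation*}
\|\hat f_K-f\|_2^2\ge(\log n)^{-\omega_n}.
\end{equation*}
\end{theorem}

\section{Concluding remarks}\label{sec:concl}

A linear estimator cannot both attain a polynomial rate over the Sobolev ball and count the modes of every density satisfying (A1). The best order compatible with the second requirement is $(\log n)^{-4}$. It is attained by the wrapped logistic kernel, and not by the von Mises, wrapped normal, wrapped Cauchy or wrapped Epanechnikov kernels. Selecting a unimodal kernel from the data does not restore a polynomial rate at every smooth density, whereas correcting the shape after smoothing does.

The results are asymptotic, and we make no claim about performance in small samples. We have not determined the best constant in Theorem~\ref{th:linear}. Discontinuous densities are not covered, since a mode and an antimode can then share a location. The proofs use the order of the circle and do not apply to the torus or the sphere.

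\appendix

\section{Auxiliary results}\label{app:aux}

Constants $c,C>0$ may change from line to line. For smooth $\chi$, put $[\chi,g]=-\int\chi'g$. If $\chi\ge0$ is supported in an arc on which $g$ is non-decreasing, then $[\chi,g]\ge0$. Integration by parts gives
\begin{equation}\label{kuiper}
\Big|\int\varphi\,d(P_n-P)\Big|\le D_n\|\varphi'\|_1 .
\end{equation}

If the average of $g$ over an arc is smaller than its average over a later arc, then $g$ has an ascent between them, and similarly for descents. Hence $M$ is \emph{lower semicontinuous}: if $f$ is continuous and the integrals of $g_n$ over each arc converge to those of $f$, then $\liminf M(g_n)\ge M(f)$.

A unimodal kernel is a mixture of uniform densities on $[-u,u]$, $u\le\pi$. For integers $j\ge1$ we have $1-\sin(ju)/(ju)\ge cu^2$ on this range. So its coefficients $\alpha_j=\int K(\theta)\cos(j\theta)d\theta$ satisfy
\begin{equation}\label{fourier}
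c\,h(K)\le1-\alpha_j\le j^2h(K)/2 .
\end{equation}
The upper bound holds for every non-negative kernel.

The first lemma turns a pointwise hypothesis into a locally uniform one. Category arguments for consistent estimators are classical; see \cite{LeCam1960}. A \emph{cap} on an arc $A$ is a non-negative, unimodal $C^\infty$ function that is supported in $A$ and attains its maximum on an arc of positive length.

\begin{lemma}\label{lem:baire}
Suppose that $\Pb_f\{M(\hat f_n)\le1\}\to1$ for every unimodal $f\in C^\infty$. Then there are integers $s\ge0$ and $n_0$, a number $\varepsilon>0$, and a unimodal density $f_0\in C^\infty$ that is maximal on an arc $A$ of positive length, with the following property. For $n\ge n_0$ and every cap $\psi$ on $A$ with $\|\psi\|_{C^s}\le\varepsilon$, the density
\begin{equation*}
f_\psi=\Big(1-\int\psi\Big)f_0+\psi
\end{equation*}
satisfies $\Pb_{f_\psi}\{M(\hat f_n)\le1\}\ge0.9$. If the hypothesis holds for all continuous unimodal densities, one can take $s=0$.
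\end{lemma}

\begin{proof}
In the continuous case, let $X$ be the set of continuous unimodal densities, with the supremum norm. In the smooth case, let $X$ be the set of unimodal $C^\infty$ densities whose derivatives all vanish at some maximum point, with the $C^\infty$ topology. Adding the uniform density to $X$ gives a closed subset of a complete metrizable space, so $X$ is a Baire space. The sets
\begin{equation*}
\big\{f\in X:\ \Pb_f\{M(\hat f_n)\le1\}\ge0.9\text{ for all }n\ge m\big\},\qquad m\ge1,
\end{equation*}
are closed and cover $X$. One of them therefore has non-empty interior.

The smooth members of $X$ that are maximal on an arc of positive length are dense. In the continuous case, truncate $f$ near its maximum and minimum values, mollify, and normalize. In the smooth case, let $\theta_0$ be the flat maximum point and normalize $f(\theta_0)-\{f(\theta_0)-f(\theta)\}\zeta(|\theta-\theta_0|/\eta)$. Here $\zeta$ is smooth and non-decreasing, with $\zeta=0$ near $0$ and $\zeta=1$ on $[1,\infty)$. These densities are unimodal for small $\eta$, and flatness makes them converge to $f$ in $C^\infty$ as $\eta\to0$.

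Choose such an $f_0$ in the interior found above. For small caps, $f_\psi\in X$ and $\|f_\psi-f_0\|_{C^s}\le C_s\|\psi\|_{C^s}$ for every $s$. The lemma follows.
\end{proof}

The second lemma shows that noise destroys monotonicity where the smoothed slope is too small. It holds simultaneously for all kernels.

\begin{lemma}\label{lem:flat}
Let $f$ be continuous, of bounded variation, and positive on an arc $I$ of positive length. Let $B\ge1$, let $j_n\to\infty$ be integers, and suppose that $h_nj_n^3\to0$ and $\sqrt n\,s_n/j_n\to0$. With probability tending to one, there is no kernel $K$ with
\begin{equation*}
\|K\|_1\le B,\qquad h(K)\le h_n,\qquad\sup_I|K*df|\le s_n
\end{equation*}
for which $\hat f_K$ is monotone on $I$. Consequently, the infimum of $M(\hat f_K)$ over these kernels tends to infinity in probability.
\end{lemma}

\begin{proof}
Fix a non-zero smooth $\chi\ge0$ supported in $I$, and let $\chi_n(\theta)=\chi(\theta)\cos(j_n\theta)$. Since $\chi\pm\chi_n\ge0$, monotonicity implies $|[\chi_n,\hat f_K]|\le|[\chi,\hat f_K]|$. For every smooth $\varphi$,
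\begin{equation}\label{decomp}
[\varphi,\hat f_K]=\int\varphi\,(K*df)-\int(K*\varphi')\,d(P_n-P).
\end{equation}
As $K$ is even, Taylor's theorem gives $\|K*\chi_n''-\chi_n''\|_1\le Ch_nj_n^4$. By~\eqref{kuiper}, monotonicity for any one of the kernels thus implies
\begin{equation*}
\frac{\sqrt n}{j_n}\Big|\int\chi_n'\,d(P_n-P)\Big|\le\frac{C\sqrt n}{j_n}\,(s_n+D_n+h_nj_n^4D_n)=o_P(1).
\end{equation*}
The functions $\chi_n'/j_n$ are uniformly bounded, and their variances under $P$ tend to $\frac12\int\chi^2f>0$. By the central limit theorem, the displayed inequality has probability tending to zero. For the last claim, apply the first to $2N$ disjoint subarcs of $I$. Each contains an ascent and a descent, so $M(\hat f_K)\ge N$.
\end{proof}

\section{The lower bound for linear estimators}\label{app:linear}

We prove parts (a) and (b) of Theorem~\ref{th:linear}. Take $s,\varepsilon,f_0,A$ from Lemma~\ref{lem:baire}. We may decrease $\varepsilon$, and we choose coordinates so that $[-7\delta,7\delta]\subset A$ for some $\delta>0$. It suffices to show that $\liminf(\log n)^{2s+4}R_n>0$. Suppose instead that
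\begin{equation}\label{contra}
R_n=o\big((\log n)^{-2s-4}\big)
\end{equation}
along a subsequence, to which we restrict attention.

\paragraph{Accuracy outside $\mathcal F$.}
Let $f$ be a smooth density with $\|f''\|_2\le r$, where $r\ge1$, and let $f_U$ be the uniform density. Both $f_U$ and $f_U+(f-f_U)/r$ belong to $\mathcal F$. The bias is linear in the density, so its norm at $f$ is at most $2r\sqrt{R_n}$. The integrated variance at $f$ is at most $n^{-1}\int\|G_n(\cdot,y)-\E_{f_U}\hat f_n\|_2^2f(y)dy\le2\pi\|f\|_\infty R_n$. Thus
\begin{equation}\label{outside}
\E_f\|\hat f_n-f\|_2^2\le(4r^2+2\pi\|f\|_\infty)R_n .
\end{equation}

\paragraph{From signs to linear inequalities.}
Fix a non-zero smooth $\chi\ge0$ supported in $(-\delta,\delta)$. By~\eqref{linear},
\begin{equation*}
Z=[\chi,\hat f_n]=\frac1n\sum_{i=1}^nu(\Theta_i)
\end{equation*}
for a function $u$ depending on $n$. We claim that, for large $n$, there are a number $b$ and a linear functional $\mathcal L$ on bounded functions, with $|\mathcal L\psi|\le4\pi n\|\psi\|_\infty$, such that every cap with $\|\psi\|_\infty\le\varepsilon$ satisfies
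\begin{equation}\label{signs}
\begin{aligned}
\Pb_{f_\psi}(Z\ge0)\ge0.8&\ \Longrightarrow\ b+\mathcal L\psi>1,\\
\Pb_{f_\psi}(Z\le0)\ge0.8&\ \Longrightarrow\ b+\mathcal L\psi<-1 .
\end{aligned}
\end{equation}

A normal approximation need not hold for $Z$, so we use the inequality of \cite{Esseen1968}. For independent and identically distributed $Y_i$, it states that
\begin{equation*}
\sup_x\Pb\Big(x\le\sum_{i=1}^nY_i\le x+1\Big)\le C\big[n\,\E\min\{1,(Y_1-Y_2)^2\}\big]^{-1/2},
\end{equation*}
with $C$ absolute. If $Y_1$ has median zero, the expectation is at least $\frac12\E\min(1,Y_1^2)$. So there is an absolute constant $\Lambda$ such that, when $n\E\min(1,Y_1^2)=\Lambda$, the sum lies in any given interval of length two with probability at most $0.1$.

Let $\bar u$ be $u$ minus a median of $u$ under $f_0$. Given a sample $(\Theta_i)$ from $f_0$, construct a sample $(\Theta_i')$ from $f_\psi$ by replacing each observation, independently and with probability $\int\psi$, by a draw from $\psi/\int\psi$. Note that $\int\psi\le2\pi\varepsilon$ and $\psi\le C\varepsilon f_0$. Hence, for $\tau\ge0$, the probability that a removed or inserted observation has $|\bar u|>\tau$ is at most
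\begin{equation}\label{bad}
C\varepsilon\,n\,\Pb_{f_0}(|\bar u|>\tau).
\end{equation}
We take $\varepsilon$ so small that the bounds of the form $C\varepsilon\Lambda$ below are at most $0.05$.

First, $n\Pb_{f_0}(\bar u\ne0)>\Lambda$ for large $n$. Otherwise~\eqref{bad}, with $\tau=0$, shows that both samples give the same value of $Z$ with probability at least $0.95$. Take a fixed cap with $\|\psi\|_\infty\le\varepsilon$ and $[\chi,\psi]\ne0$. By~\eqref{outside}, $Z$ converges in probability to $0$ under $f_0$ and to $[\chi,\psi]$ under $f_\psi$, a contradiction.

By continuity, there is thus $\tau>0$ such that $w=\max\{-1,\min(1,\bar u/\tau)\}$ satisfies $n\E_{f_0}w^2=\Lambda$. Let $S$ and $S'$ be the values of $nZ/\tau$ on the two samples. Let $b$ be a median of $S$, and put
\begin{equation*}
\mathcal L\psi=n\int(w-\E_{f_0}w)\,\psi .
\end{equation*}
By~\eqref{bad}, $S'-S=\sum_i\{w(\Theta_i')-w(\Theta_i)\}$ outside an event of probability at most $C\varepsilon\Lambda$. This sum has mean $\mathcal L\psi$ and variance at most $C\varepsilon\Lambda$. Chebyshev's inequality gives $\Pb(|S'-S-\mathcal L\psi|>1)\le0.1$. If $b+\mathcal L\psi\le1$, then
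\begin{equation*}
\Pb(S'\ge0)\le0.1+\Pb(S\ge b-2)\le0.1+0.1+0.5<0.8 .
\end{equation*}
This proves the first implication in~\eqref{signs}. The second is symmetric.

\paragraph{Staircases.}
Let $m=\lceil\log n\rceil$ and $a=2\delta/(3m)$. For $|l|\le3m$, let $e_l$ be a fixed smooth non-decreasing step on $A$, rescaled to rise from $0$ to $1$ on $[3al-a/2,\,3al+a/2]$. For $m\le l<3m$, consider the caps
\begin{equation*}
\psi_l^+=\eta\big(\tfrac12e_{-3m}+\tfrac12e_l-e_{l+1}\big),\qquad
\psi_l^-=\eta\big(e_{-l-1}-\tfrac12e_{-l}-\tfrac12e_{3m}\big).
\end{equation*}
Here $\eta=ca^s$, with $c$ small enough that their $C^s$ norms are at most $\varepsilon$. The corresponding densities are uniformly bounded, and their second derivatives have $L^2$ norm $O(a^{-3/2})$. By~\eqref{contra} and~\eqref{outside}, their MISE is $o(\eta^2a)$, uniformly in $l$. The average of $\hat f_n$ over any given arc of length at least $2a$ therefore differs from that of the density by $o_P(\eta)$.

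Consider sampling from $f_{\psi_l^+}$. With probability tending to one, uniformly in $l$, the estimate has
\begin{itemize}
\item an ascent from a fixed arc around a minimum of $f_0$ to $[-2\delta,-\delta]$;
\item an ascent across step $l$, which lies to the right of $\delta$;
\item a descent across step $l+1$.
\end{itemize}
A descent in $(-\delta,\delta)$ would then give two modes. By Lemma~\ref{lem:baire}, $\hat f_n$ is non-decreasing on $(-\delta,\delta)$, and so $Z\ge0$, with probability at least $0.8$ for large $n$. In the same way, $Z\le0$ with probability at least $0.8$ under $f_{\psi_l^-}$.

Put $H_l=\mathcal L(\eta e_l1_A)$, so that $|H_l|\le Cn$, and define
\begin{equation*}
x_l=H_l-H_{-3m}-2b+2,\qquad y_l=H_{-l}-H_{3m}+2b+2 .
\end{equation*}
The inequalities~\eqref{signs} for $\psi_l^+$ and $\psi_l^-$ say exactly that $x_{l+1}<x_l/2$ and $y_{l+1}<y_l/2$. Iterate from $l=m$ to $l=3m-1$ and add. The number $b$ cancels, and
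\begin{equation*}
4=x_{3m}+y_{3m}<4^{-m}(x_m+y_m)\le Cn\,4^{-m}\to0 .
\end{equation*}
This contradiction proves (a) and (b).

\section{The critical smoothing parameter}\label{app:threshold}

\paragraph{Properties of the kernels.}
Write $K=K_\sigma$, $k=k_\sigma$ and $\lambda=k'/k$. On $[-\pi,\pi]$, the function $k$ is even, positive and non-increasing in $|\theta|$, and $K\ge k$. Also, $\lambda$ is non-increasing on $[-1,1]$. There is $p$ such that, for small $\sigma$,
\begin{equation}\label{P1}
\|K''\|_1+\|K'''\|_1\le\sigma^{-p},\qquad|\lambda|\le\sigma^{-p},\qquad|K-k|+|K'-k'|\le\sigma^{-p}k(\pi).
\end{equation}
For each $\delta>0$ and all small $\sigma$,
\begin{equation}\label{P2}
\lambda\le-c/\sigma\ \text{ on }[\delta,\pi-\delta],\qquad K''>0\ \text{ on }[\delta,2\pi-\delta].
\end{equation}
For the von Mises kernel, these facts follow from $\lambda(\theta)=-\kappa\sin\theta$ and $K''=(\kappa^2\sin^2\theta-\kappa\cos\theta)K$. For a wrapped kernel, log-concavity and integrability give $L'/L\le-c$ on a half-line. The wrapping series is therefore dominated by a geometric series, and the remaining claims follow termwise from (E1). In particular, for fixed $0<u<v\le\pi$,
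\begin{equation}\label{decay}
k(v)\le e^{-c/\sigma}k(u),
\end{equation}
uniformly when $u$ and $v-u$ are bounded away from zero.

\paragraph{Proof of Theorem~\ref{th:threshold}(a).}
Let $N=2M(f)$. The circle is the union of consecutive closed arcs $T_1,J_1,\ldots,T_N,J_N$ with the following properties. The density is constant on $T_l$, which may be a point. It is monotone on $J_l$, in alternating directions $\epsilon_l=\pm1$, and it is not constant on any initial or final segment of $J_l$. The measure $\mu=df$ is finite and has no atoms. Let $S_l$ be the support of its restriction to $J_l$; this set accumulates at both ends of $J_l$. Let $c_l$ and $\rho_l$ be the midpoint and half-length of $T_l$.

Call $T_l$ a \emph{gap} if $\rho_l>0$ and $f=0$ on it. For a small $\delta\in(0,t)$, let $U_l$ be the open arc centred at $c_l$, with radius $\rho_l-\delta$ if $T_l$ is a gap and radius $\delta$ otherwise. Write $g=\hat f_\sigma'=K*\mu+e$. By~\eqref{kuiper}, \eqref{P1} and $D_n\le k(t)$,
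\begin{equation}\label{noise}
|e|+|e'|\le\sigma^{-p}k(t).
\end{equation}

We first show that $g$ has at most one zero in each $U_l$. A gap almost surely contains no observations, so in that case $g'>0$ on $U_l$ by~\eqref{P2}.

If $T_l$ is not a gap, then $\rho_l<t$. Suppose that $c_l=0$ and that $T_l$ is a peak; a trough is treated by reversing signs. Choose $\gamma\in(0,1/2)$ with $\rho_l+2\gamma<t$, such that $\mu\ge0$ on $[-\rho_l-\gamma,0]$ and $\mu\le0$ on $[0,\rho_l+\gamma]$. Take $\delta<\gamma/8$ so small that both arcs $A_\pm=\pm[2\delta,\rho_l+\gamma/4]$ have positive $|\mu|$-measure, and that $2\delta<\rho_l$ if $\rho_l>0$. For $|x|<\delta$, put
\begin{equation*}
g_0(x)=\int_{|y|\le\rho_l+\gamma}k(x-y)\,d\mu(y),\qquad
\lambda_0(x)=\begin{cases}\lambda(x),&\rho_l=0,\\0,&\rho_l>0.\end{cases}
\end{equation*}
As in the usual proof that log-concave kernels preserve a single sign change \citep{Karlin1968}, consider
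\begin{equation*}
g_0'(x)-\lambda_0(x)g_0(x)=\int_{|y|\le\rho_l+\gamma}k(x-y)\{\lambda(x-y)-\lambda_0(x)\}\,d\mu(y).
\end{equation*}
On the support of $\mu$, the factor in braces is non-positive for $y<0$ and non-negative for $y>0$. This follows from the monotonicity of $\lambda$ if $\rho_l=0$, and from that of $k$ if $\rho_l>0$. Every contribution to the integral is thus non-positive. For small $\sigma$, we have $\lambda(x-y)\le-1$ on $A_-$ and $\lambda(x-y)\ge1$ on $A_+$. The factor in braces therefore has modulus at least one on one of these arcs, and
\begin{equation*}
g_0'-\lambda_0g_0\le-c\,k(\rho_l+3\gamma/8)\quad\text{on }U_l .
\end{equation*}
By~\eqref{P1} and~\eqref{noise}, replacing $g_0$ by $g$ changes the left side by at most $C\sigma^{-2p}k(\rho_l+7\gamma/8)$. By~\eqref{decay}, $g'-\lambda_0g<0$ on $U_l$ for small $\sigma$. Hence $g'<0$ at every zero of $g$ in $U_l$, and there is at most one such zero.

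Next, let $x$ lie in the closed arc between $U_l$ and $U_{l+1}$, and let $d(x)$ be its distance from $S_l$. Then $d(x)\le\max\{\rho(f),\delta\}<t$. Moreover, $x$ lies strictly between $c_l$ and $c_{l+1}$, and $S_l$ accumulates at both ends of $J_l$. So $x$ is strictly closer to $S_l$ than to any other $S_{l'}$. By compactness, there is $\eta>0$ such that $t$ and the distances from $x$ to the other $S_{l'}$ are all at least $d(x)+2\eta$. Also by compactness, the $|\mu|$-measure of $J_l\cap(y-\eta,y+\eta)$ is bounded below for $y\in S_l$. Therefore
\begin{equation*}
\epsilon_l\,g(x)\ge c\,k(d(x)+\eta)-C\sigma^{-p}k(d(x)+2\eta)>0
\end{equation*}
for small $\sigma$, uniformly in $x$. Thus $g$ has exactly $N$ sign changes, which proves (a). The same argument with $P$ in place of $P_n$ gives
\begin{equation}\label{population}
M(K_\sigma*f)=M(f)\quad\text{for all small }\sigma .
\end{equation}

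\paragraph{Proof of Theorem~\ref{th:threshold}(b).}
Choose $t<t'<\rho(f)$. There is an arc $I$ of positive length, on which $f>0$, at distance at least $t'$ from the support of $df$. For small $\sigma$, \eqref{P1} and~\eqref{decay} give $\sup_I|K*df|\le C\sigma^{-p}k(t')\le k(t)$. Apply Lemma~\ref{lem:flat} with $s_n=n^{-1/2}$, $h_n=\sup_{\sigma\le\sigma_n}h(K_\sigma)$, and $j_n\to\infty$ sufficiently slowly.

\paragraph{Proof of Corollary~\ref{cor:crit}.}
As $\sigma\to0$,
\begin{equation}\label{tails}
k_\sigma(t)\sim\frac{1}{\sqrt{2\pi}\,\sigma}\exp\Big\{-\frac{V(t)}{2\sigma^2}\Big\},
\end{equation}
where $V(t)=2(1-\cos t)$ for the von Mises kernel and $V(t)=t^2$ for the wrapped normal kernel. If $v>V(\rho(f))$, part (a), with $t$ close to $\rho(f)$, applies to $\sigma^2=v/\log n$ with probability tending to one. If $0<v<V(\rho(f))$, part (b) applies simultaneously to all $\sigma^2\le v/\log n$.

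\paragraph{Proof of Corollary~\ref{cor:alg}.}
The admissible set in Step 3 contains $0$ and is closed by lower semicontinuity. The Kuiper distance is at most twice the Kolmogorov distance. The latter exceeds $x$ with probability at most $2e^{-2nx^2}$ \citep{Massart1990}. Hence $M(\hat f)\le\hat M\le M(f)$ with probability at least $1-2n^{-2}$. This also settles the uniform case.

Otherwise, lower semicontinuity gives $\Pb\{\hat M=M(f)\}\to1$. By Theorem~\ref{th:threshold}(a) and~\eqref{tails}, $\Pb\{\hat\kappa\ge(\log n)/4\}\to1$. So $\hat f$ converges to $f$ in Kuiper distance, in probability, and lower semicontinuity gives the second claim. Finally, the first three derivatives of the von Mises kernel have $L^1$ norm $O(\kappa^{3/2})$. If $\tilde\kappa=o_P(n^{1/3})$, then by~\eqref{kuiper} the estimate with concentration $\tilde\kappa$ converges to $f$ in $C^2$, in probability. As the zeros of $f'$ are simple, this estimate has $M(f)$ modes with probability tending to one.

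\section{The kernel choice and the upper bounds}\label{app:kernel}

\paragraph{Proof of Theorem~\ref{th:kernel}.}
Under either sufficient condition, $\sqrt n\,k_{\sigma_n}(t)\to\infty$ for all $t\in(0,\pi)$; for the von Mises kernel use~\eqref{tails}. Mode-consistency then follows from Theorem~\ref{th:threshold}(a). If $\limsup\kappa_n/\log n>1/4$, there is $t<\pi$ with $k_{\sigma_n}(t)\le n^{-1/2}$ along a subsequence. Theorem~\ref{th:threshold}(b), applied to a unimodal density with $\rho(f)>t$, completes the proof of (b).

It remains to prove necessity in (a). By (A2), $\|K_\sigma\|_1\le\|L\|_1$, $h(K_\sigma)\to0$, and $|K_\sigma|\le C\sigma$ on $1\le|\theta|\le\pi$. If $\sqrt n\,\sigma_n$ were bounded along a subsequence, Lemma~\ref{lem:flat} would give a diverging number of modes at a unimodal density with $\rho(f)>1$. Hence $\sqrt n\,\sigma_n\to\infty$.

Take $f_0$ and $A$ from Lemma~\ref{lem:baire}, with $s=0$ and $A$ centred at zero. Let $\psi$ be a compactly supported cap on the real line. Scale it so that $\|\psi\|_\infty\le\varepsilon$ and $\|L*\psi\|_\infty<\max f_0-\min f_0$, and put $\psi_n=\psi(\cdot/\sigma_n)$. Under $f_{\psi_n}$, the variance of the estimate at any point is $O(1/(n\sigma_n))\to0$. Computing the means gives, in probability,
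\begin{equation*}
\hat f_{\sigma_n}(\sigma_nu)\to\max f_0+(L*\psi)(u)\quad(u\in\mathbb R),\qquad\hat f_{\sigma_n}(\theta_*)\to\min f_0,
\end{equation*}
where $\theta_*$ minimizes $f_0$. Suppose that $L*\psi$ is smaller at $u_2$ than at both $u_1$ and $u_3$, for some $u_1<u_2<u_3$. Then the estimate has at least two modes with probability tending to one, contrary to Lemma~\ref{lem:baire}. So no such points exist. Since $L*\psi$ vanishes at infinity, it is non-negative and unimodal on the line.

Normalized caps are weakly dense among the unimodal laws on the line, including point masses, and weak limits of unimodal laws are unimodal. It follows that $L$ is a density whose convolution with every unimodal law is unimodal. By the theorem of \cite{Ibragimov1956}, a density has this property if and only if it is log-concave.

Finally, suppose that $\sqrt n\,L(t/\sigma_n)$ is bounded along a subsequence, for some $t\in(0,\pi)$. Take $t'\in(t,\pi)$ and a continuous unimodal $f$ with $\rho(f)>t'$. By log-concavity, $L((t+x)/\sigma)\le e^{-cx/\sigma}L(t/\sigma)$ for $x\ge0$ and small $\sigma$. Thus $K_{\sigma_n}\le L(t/\sigma_n)$ on $t'\le|\theta|\le\pi$ for large $n$. Lemma~\ref{lem:flat} again gives a diverging number of modes, a contradiction.

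\paragraph{Proof of Theorem~\ref{th:linear}(c).}
By the upper bound in~\eqref{fourier}, a non-negative kernel has $R_n\le h(K)^2/4+\|K\|_2^2/n$. For the wrapped logistic kernel with $\sigma_n=2\pi/\log n$, this is $O((\log n)^{-4})$, and Theorem~\ref{th:kernel} gives mode-consistency.

The non-linear estimator uses the principle of \cite{Donoho1988} and \cite{DaviesKovac2004}: take the simplest density that fits the data. Let $K$ be the wrapped normal kernel with $\sigma=n^{-1/5}$. Fix a sequence of continuous densities that contains, for each finite $N$, a uniformly dense subset of those with $N$ modes. Among its members $g$ with $\|g-\hat f_K\|_2^2\le6\|K\|_2^2/n$, let $\tilde f$ be the first with the fewest modes. Such members exist because $\hat f_K$ is analytic. The triangle inequality gives a maximal MISE of $O(n^{-4/5})$.

Let $f$ satisfy (A1), and put $\xi_i=K(\cdot-\Theta_i)-K*f$. Then
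\begin{equation*}
\|\hat f_K-K*f\|_2^2\le\frac{4\|K\|_2^2}{n}+\frac1{n^2}\sum_{i\ne j}\langle\xi_i,\xi_j\rangle .
\end{equation*}
The last term is a degenerate $U$-statistic with second moment at most
\begin{equation*}
2n^{-2}\,\E(K*K)^2(\Theta_1-\Theta_2)\le2n^{-2}\|f\|_\infty\|K\|_2^2 .
\end{equation*}
Since $\|K\|_2\to\infty$, we have $\|\hat f_K-K*f\|_2^2\le5\|K\|_2^2/n$ with probability tending to one. On that event, $M(\tilde f)\le M(K*f)=M(f)$ for large $n$, by~\eqref{population}. The reverse inequality follows from $\|\tilde f-f\|_2\to0$ in probability and lower semicontinuity.

\section{The lower bound for data-based kernels}\label{app:stair}

We prove Theorem~\ref{th:stair}. We may assume that $1\le\omega_n\le\log\log n$, and we consider only large $n$.

\paragraph{The density.}
Let $a_0=1/100$ and $a_i=a_{i-1}^2$. Let $i(n)$ be the smallest $i\ge1$ with $1/a_{i-1}\ge32\log n$. Put $p_i=\inf\{\sqrt{\omega_n}:i(n)\ge i\}$, which is non-decreasing and tends to infinity, and let $v_i=a_i^{p_i}$. Then $v_{i+1}\le v_i/2$. Let $\beta_i^+$, $\beta_i^-$ and $\beta$ be affine copies of one smooth probability density, supported in $[-6a_i,-5a_i]$, $[a_i,2a_i]$ and $[-3,-5/2]$, respectively. Define $f$ by $\int f=1$ and
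\begin{equation*}
f'=\sum_{i\ge1}v_i\big(\tfrac14\beta_i^++\tfrac34\beta-\beta_i^-\big).
\end{equation*}
The right side has integral zero, and the series converges in $C^\infty$ because $p_i\to\infty$. The function $f$ is non-decreasing on $[-\pi,0]$ and non-increasing on $[0,\pi]$. Its oscillation is $\sum v_i<1/(2\pi)$, so it is a positive unimodal density.

Write $i=i(n)$, $a=a_i$, $\ell=a_{i-1}$ and $v=v_i$. By the choice of $i$,
\begin{equation}\label{scales}
\ell/a\ge32\log n,\qquad1/a\le(32\log n)^4,\qquad1/v=(\log n)^{o(\omega_n)} .
\end{equation}
Let $h_n=(\log n)^{-\omega_n/3}$. We show that, with probability tending to one, no unimodal kernel with $h(K)\le h_n$ gives $M(\hat f_K)\le1$. We work on the event $D_n\le n^{-1/2}\log n$ and suppose that $K$ is such a kernel. None of the constants below depends on $K$.

\paragraph{Monotonicity on a long arc.}
By~\eqref{kuiper} and~\eqref{decomp}, every smooth $\varphi$ satisfies
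\begin{equation*}
|[\varphi,\hat f_K]-[\varphi,f]|\le D_n\|\varphi''\|_1+Ch_n\|\varphi''\|_\infty .
\end{equation*}
Take non-negative functions $\varphi$ equal to one on the supports of $\beta$, $\beta_i^+$ and $\beta_i^-$, and supported in $(-\pi,-2)$, $[-7a,-4a]$ and $[a/2,3a]$, respectively. In each case $|[\varphi,f]|\ge v/4$, while the error is $O(D_n/a+h_n/a^2)=o(v)$. So $\hat f_K$ has an ascent in each of the first two arcs and a descent in the third. Since $M(\hat f_K)\le1$, it is non-decreasing on $[-\ell,-7a]$.

\paragraph{Decay of the kernel.}
Put $\bar K=K-K(2)$. This function is non-negative on $[-2,2]$ and non-positive elsewhere, and $K*f'=\bar K*f'$. Let $7a\le y\le\ell$ and evaluate this convolution at $-y$.
\begin{itemize}
\item The terms in $\beta$ are non-positive, because the support of $\beta$ is at distance more than $2$.
\item For $j<i$, the support of $\beta_j^+$ is at distance at least $4a_j$, and that of $\beta_j^-$ lies within distance $3a_j$. Each such pair therefore contributes a non-positive amount.
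\item The terms in $\beta_j^+$, $j\ge i$, have total weight at most $v/2$ and lie at distance at least $y-6a$.
\item The term in $\beta_i^-$ has weight $v$ and lies within distance $y+2a$. The terms in $\beta_j^-$, $j>i$, are non-positive.
\end{itemize}
Hence
\begin{equation}\label{stairineq}
(K*f')(-y)\le v\big\{\tfrac12\bar K(y-6a)-\bar K(y+2a)\big\},\qquad7a\le y\le\ell .
\end{equation}
Let $\chi$ be a smooth probability density supported in $[0,\ell/4]$, with $\|\chi''\|_1\le C\ell^{-2}$, and put $W(z)=\int\bar K(z+u)\chi(u)du$. For $a\le z\le\ell/2$, the function $\varphi(\theta)=\chi(-\theta-z-6a)$ is supported in $[-\ell,-7a]$, so $[\varphi,\hat f_K]\ge0$. Now~\eqref{kuiper}, \eqref{decomp} and~\eqref{stairineq} give
\begin{equation*}
W(z+8a)\le\tfrac12W(z)+\frac{CD_n}{v\ell^2}.
\end{equation*}
Start from $W(a)\le K(a)\le1/(2a)$ and iterate $m=\lfloor\ell/(16a)\rfloor\ge2\log n-1$ times. Using~\eqref{scales}, we obtain for large $n$
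\begin{equation*}
\bar K(\ell)\le W(a+8am)\le\frac{2^{-m}}{a}+\frac{CD_n}{v\ell^2}\le s_n,\qquad\text{where }s_n=n^{-1/2}(\log n)^{\omega_n/20}.
\end{equation*}

\paragraph{Conclusion.}
All distances between $I=[-3/2,-1]$ and the support of $f'$ lie in $[\ell,2]$, and $\|f'\|_1\le1$. Thus $\sup_I|K*f'|\le s_n$. Lemma~\ref{lem:flat} applies with $j_n=\lceil(\log n)^{\omega_n/10}\rceil$. It shows that, with probability tending to one, all kernels with these properties give at least two modes. So, with probability tending to one, every unimodal kernel with $M(\hat f_K)\le1$ has $h(K)>h_n$.

Fix $j\ge1$ such that the trigonometric moment $\phi_j=\E e^{\mathrm{i}j\Theta_1}$ is not zero, and let $\hat\phi_j=\phi_j+O_P(n^{-1/2})$ be its empirical version. By Bessel's inequality and~\eqref{fourier}, every unimodal kernel with $h(K)>h_n$ satisfies
\begin{equation*}
\sqrt{2\pi}\,\|\hat f_K-f\|_2\ge|\alpha_j\hat\phi_j-\phi_j|\ge c\,h_n|\phi_j|-|\hat\phi_j-\phi_j| .
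\end{equation*}
Since $\sqrt n\,h_n\to\infty$ and $h_n^2(\log n)^{\omega_n}\to\infty$, the theorem follows.

\end{document}
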